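# Factor Recovery without Clustering for High-dimensional Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $p$ time series of length $n$ which fall into a diverging number $d$ of latent clusters, each driven by its own factors. We determine when all these factors and the exact value of $d$ can be recovered, although the signal is too weak for the series to be classified. The noise is independent Gaussian with known variance. The clusters have comparable sizes and strengths, and the orders of these and of $d$ are known.

Suppose first that $\log d\ll n\le d^{O(1)}$ and that the strongest series carry signal energy $2\alpha\log d$ with $\alpha<1$. Clusters of size $nd^{\mu}$ suffice if $\mu>(1-\alpha)^2/(4\alpha)$ for $\alpha\ge1/3$, and if $\mu>1-2\alpha$ for $\alpha\le1/3$. This result allows common factors, unclustered series and arbitrary nearly orthogonal factor paths. For $n\asymp\log d$, with one isotropic factor per cluster and no common factors, we find the critical exponent at every fixed signal-to-noise ratio. It has a third phase, set by the dimensions of spaces of spherical harmonics.

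Both exponents are sharp: below them we exhibit random designs in which the factors, or $d$, cannot be recovered. The estimator uses a search whose size is exponential in $n$.

## 1 Introduction

Large panels of time series are often modelled by a few common factors together with many weaker factors, each acting on one latent cluster. Ando and Bai (2017) estimate the factors and the memberships alternately. Zhang, Pan, Yao and Zhou (2021) estimate the loadings by eigenanalysis and then cluster them. They allow $d\asymp p^\delta$ clusters of size about $p^{1-\delta}$, as well as series outside all clusters. Their theory needs loadings of constant order and $d^2=o(n)$, and it yields an upper bound for $d$. They leave open how clustering errors affect the subsequent estimation of each cluster's factor structure.

Each approach relies on an intermediate object, either an accurate partition or informative eigenvectors. Both have known limits. See Banks *et al.* (2018) and Bunea *et al.* (2020) for partitions, and Baik, Ben Arous and Péché (2005) and Onatski (2012) for eigenvectors. The goal of this paper is to find the limit for the cluster-specific factors themselves. We show that every factor space, its dimension and the number of clusters can be recovered in a region where every classifier misplaces almost all the series. We also locate the boundary of that region.

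The closest earlier work concerns Gaussian mixtures, which correspond to equal loadings. Regev and Vijayaraghavan (2017) identify $\sqrt{\log d}$ as the order of separation needed for polynomial sample complexity in the worst case. Romanov, Bendory and Ordentlich (2022) treat $d$ random centres on a sphere. They prove that missing labels cost at most a constant factor in sample size when $n^{-1}\log d$ is below the capacity of the Gaussian channel. Above capacity they prove that the cost diverges, with a lower bound of order at most $(\log d/\log\log d)^{1/2}$. Our results show that this cost is a power of $d$. They determine the power, for recovery up to sign, whenever $\log d=O(n)$ and $n\le d^{O(1)}$.

The main results are as follows.

1. For long panels with nearly orthogonal factor spaces, we obtain the boundary in closed form (Theorems 1 and 2). It does not depend on the serial dependence of the factors.
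2. For short panels with isotropic factors, we obtain the whole boundary (Theorems 3 and 4). It includes a phase in which one cluster can be hidden by reweighting the others.
3. Both transitions are all-or-nothing. Above the boundary all factors are recovered. Below it, in a balanced random design, the data do not improve asymptotically on a list of $d$ candidates drawn without looking at them.

Sharp constants require a specified noise law. Our noise assumption is therefore stronger than that of Zhang *et al.* (2021), and our theorems do not contain theirs.

Section 2 gives the model and Section 3 the algorithm. Sections 4 and 5 treat long and short panels, and Section 6 discusses the limitations. All proofs are in the Supplementary Material.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_{\min}$ for the smallest singular value and $\mathcal I(\cdot\,;\cdot)$ for mutual information. Positive constants $c,C$ may change from line to line. Limits are taken as $n\to\infty$, and inequalities are asserted for large $n$.

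## 2 Models

Let $y_i\in\mathbb R^n$ be the record of series $i$, and let $Y=(y_1,\dots,y_p)$. The indices are divided into unknown clusters $\mathcal C_1,\dots,\mathcal C_d$ and a possibly empty set $\mathcal C_0$ of unclustered series. The model is
$$
y_i=Xa_i+v_i+\varepsilon_i,\qquad v_i=Z_jb_i\ \ (i\in\mathcal C_j,\ j\ge1),\qquad v_i=0\ \ (i\in\mathcal C_0).\tag{1}
$$
The $n\times r_0$ matrix $X$ contains the common factors. The $n\times r_j$ matrix $Z_j$, of rank $r_j\ge1$, contains the factors of cluster $j$. The $\varepsilon_i$ are independent $N(0,I_n)$ vectors, independent of everything else.

Let $\Pi_X$ and $\Pi_j$ be the projections onto the column spaces of $X$ and $Z_j$. Let $\mathbb S_j$ be the unit sphere of the latter space. We wish to estimate $d$, the $r_j$ and the $\Pi_j$.

We are given an integer $\bar d\to\infty$, a signal level $\Delta$ and a constant $\mu>0$. Put
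$$m=n\bar d^{\,\mu},\qquad \theta=\Delta^2/n.$$
These are the nominal cluster size and the signal-to-noise ratio per observation. We write $x\lesssim x'$ if $x\le\bar d^{\,o(1)}x'$, and $x\doteq x'$ if this holds in both directions.

**Assumption 1.** We have $\log n=O(\log\bar d)$, $d\doteq\bar d$ and $\max_jr_j\le C$. Also
$$\max_{j\ge1}|\mathcal C_j|\lesssim m,\qquad |\mathcal C_0|\lesssim m\bar d,\qquad \max_i\|v_i\|\le\{1+o(1)\}\Delta .$$
For every fixed $\gamma>0$,
$$\min_{j\ge1}\ \min_{e\in\mathbb S_j}\#\{i\in\mathcal C_j:|e^\top v_i|\ge(1-\gamma)\Delta\}\gtrsim m.$$

**Assumption 2** (long panels).

(i) $\log\bar d=o(n)$, and $\Delta^2=2\alpha\log\bar d$ for a constant $\alpha>0$.

(ii) $\max_{j\ne l}\|\Pi_j\Pi_l\|\to0$.

(iii) The number $r_0$ is fixed and known. If $r_0\ge1$, then $\max_j\|\Pi_X\Pi_j\|\to0$, $\|X\|_{\min}\ge c\sqrt n$, $\max_i\|a_i\|\le C$ and $p^{-1}\sum_ia_ia_i^\top\succeq cI_{r_0}$.

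**Assumption 3** (short panels).

(i) $n^{-1}\log\bar d\to R\in(0,\infty)$, and $\theta>0$ is fixed.

(ii) We have $r_0=0$, and $v_i=b_i\Delta u_j$ with $|b_i|\le1$ for $i\in\mathcal C_j$. The $u_j$ are independent and uniform on the unit sphere of $\mathbb R^n$. They are independent of the memberships and loadings.

**Remark 1.** (i) If $d=p^\delta$, $m=p^{1-\delta}$ and $n=p^{a+o(1)}$, the corresponding exponent is $\mu=(1-\delta-a)/\delta$. A critical value of $\mu$ is therefore a critical factor strength in the sense of Zhang *et al.* (2021).

(ii) The last condition of Assumption 1 holds with probability tending to one if $|\mathcal C_j|\asymp m$, $Z_j^\top Z_j=\Delta^2I_{r_j}$, and the $b_i$ are independent and uniform on the unit ball. Loadings may thus have either sign and be arbitrarily small.

(iii) Assumption 2 concerns only the realized factor paths, and requires neither stationarity nor mixing. If $Z_j$ is correlated with $X$, replace it by its residual from regression on $X$ and absorb the fitted part into $a_i$. The conditions then refer to this parametrization.

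For lower bounds we use the *balanced design*. Here $r_0=0$, $d=\bar d$ and $p=\lceil md\rceil$. The labels are independent and uniform on $\{1,\dots,d\}$, and $v_i=z_j$ for $i\in\mathcal C_j$. The $z_j$ are independent draws from one of two laws:

- **(G)** $N(0,\theta\Gamma)$, where $\Gamma$ is the autocorrelation matrix of a stationary series with bounded spectral density;
- **(S)** the uniform law on the sphere of radius $\Delta$.

For long panels either law is allowed. Standard concentration inequalities show that Assumptions 1 and 2 then hold with probability tending to one, given their rate conditions. For short panels we use (S), which is Gaussian white noise normalized to a fixed sample second moment.

The following statement is the strong converse of channel coding, in the form that we need.

**Proposition 1.** *Consider the balanced design. Suppose that Assumption 2(i) holds with $\alpha<1$, or that Assumption 3(i) holds with $R>R_0:=\frac12\log(1+\theta)$. For every classifier, even one given the factors, the proportion of correctly labelled series, maximized over permutations of the labels, tends to zero in probability.*

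## 3 An algorithm for recovering the factors

The algorithm tests whether a candidate path $u$, a unit vector in $\mathbb R^n$, is present in the panel. It uses a test function $\phi_u$ specified in Sections 4 and 5, an accuracy $\eta$, a mesh $\gamma\le\eta/2$ and a constant $c_*>0$.

**Step 1** (Removing the common factors.) If $r_0\ge1$, set aside $n$ series chosen at random without replacement. Let $\widehat\Pi_X$ project onto the $r_0$ leading left singular vectors of the matrix with these series as columns. If $r_0=0$, put $\widehat\Pi_X=0$.

**Step 2** (Forming blocks.) Assign each remaining series independently and uniformly to one of $n$ blocks $\mathcal B_1,\dots,\mathcal B_n$.

**Step 3** (Voting.) Take a $\gamma$-net $\mathcal N$ of the unit sphere of $\ker\widehat\Pi_X$, with $|\mathcal N|\le(3/\gamma)^n$. Retain $u\in\mathcal N$ if
$$S_q(u):=\bar d^{\,-\mu}\sum_{i\in\mathcal B_q}\phi_u(y_i)\ \ge\ \bar d^{\,-c_*/4}$$
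for more than half of the blocks.

**Step 4** (Counting the clusters.) Join retained points $u,u'$ if $\min_\pm\|u\pm u'\|\le3\eta$. Let $\widehat d$ be the number of connected components.

**Step 5** (Estimating the factor spaces.) For each component $\mathcal D_j$, choose a subspace whose unit sphere is within Hausdorff distance $\eta$ of $\mathcal D_j\cup(-\mathcal D_j)$. Choose arbitrarily if there is none. Let $\widehat r_j$ be its dimension and $\widehat\Pi_j$ its projection.

We say that the algorithm *succeeds* if $\widehat d=d$ and, after relabelling, $\widehat r_j=r_j$ and $\|\widehat\Pi_j-\Pi_j\|\le2\eta$ for all $j$.

**Remark 2.** No series is ever assigned to a cluster. Step 3 is a median-of-means device, and combining it with a net follows Lugosi and Mendelson (2019). Romanov *et al.* (2022) also search a net, below capacity. Hermite polynomials and spherical harmonics, used below, are standard in deconvolution (Wu and Yang 2020; Healy, Hendriks and Kim 1998). Here their degrees must be of order $\log d$, with the right constant.

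## 4 Asymptotic properties for long panels

Define
$$
\mu_L(\alpha)=\max_{0\le s\le1}\{s-\alpha s(1+s)\}=
\begin{cases}
1-2\alpha,&0<\alpha\le1/3,\\
(1-\alpha)^2/(4\alpha),&1/3\le\alpha\le1,\\
0,&\alpha\ge1.
\end{cases}
$$
For $\mu>\mu_L(\alpha)$ we take $\phi_u(y)=\psi(u^\top y)$, with $\psi$ chosen as follows. Throughout, $\mathsf N$ is a standard normal variable.

- If $\alpha\ge1/3$, choose $s>0$ with $\alpha(1+2s)>1$ and $\alpha s^2<\mu$. Put
$$\psi(x)=1\{|x|\ge(1+s)\Delta\}\big/\,\mathbb P\{|\Delta+\mathsf N|\ge(1+s)\Delta\}.$$
- If $\alpha<1/3$, put $\psi=\mathrm{He}_K/\Delta^K$. Here $K=2\lceil\Delta^2/2\rceil$, and $\mathrm{He}_K$ is the monic Hermite polynomial for the standard normal law.

**Theorem 1.** *Let Assumptions 1 and 2 hold with $\mu>\mu_L(\alpha)$. For every sufficiently small $\eta>0$ there are $c_*$ and $\gamma$, depending only on $(\alpha,\mu,\eta)$, for which the algorithm succeeds with probability tending to one.*

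**Theorem 2.** *Let Assumption 2(i) hold, with $\log n=O(\log\bar d)$ and $\mu<\mu_L(\alpha)$. Let the factors have law (G) or (S).*

*(i) In the balanced design, $\mathcal I(z_1;Y)=o(n)$. For fixed $C,\eta>0$ and every data-dependent list $\mathcal U$ of at most $\bar d^{\,C}$ unit vectors,*
$$\mathbb P\Big(\max_{u\in\mathcal U}|u^\top z_1|\ge\eta\Delta\Big)\to0.$$

*(ii) There are two random designs, with $\bar d$ and $\bar d+1$ clusters, under which the laws of $Y$ have total variation distance tending to zero. Both satisfy Assumptions 1 and 2 with probability tending to one.*

**Remark 3.** (i) By symmetry, Theorem 2(i) says that only a vanishing proportion of the factors is appreciably correlated with any member of the list.

(ii) The curve $\mu_L$ is a reparametrization of the boundary of Ingster (1997) and Donoho and Jin (2004). Theirs is the boundary for *detecting* that a proportion $1/d$ of $p/n$ scalar observations has been shifted by $\Delta$. Here the same curve governs the *recovery* of all $d$ unknown $n$-dimensional factors.

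**Example 1.** Let $n=p^{1/4}$ and $d=m=p^{1/2}$, so that $\mu=1/2$. Classification requires $\alpha\ge1$, whereas the factors and $d$ are recovered for every $\alpha>1/4$. Each cluster contributes a population eigenvalue of order $m\theta\asymp p^{1/4}\log p$. This is far below $(p/n)^{1/2}=p^{3/8}$, the usual scale at which a spike separates from the noise eigenvalues.

## 5 Asymptotic properties for short panels

For $x>0$ put
$$\zeta(x)=\max_{|t|<1}\Big\{xt+\tfrac12\log(1-t^2)\Big\},\qquad J(x)=\frac{x^2}{2\theta}+\frac{\theta-1}2-\log\frac x{\sqrt\theta}-\zeta(x).$$
For $s,\kappa\ge0$ define
$$
\begin{aligned}
\Lambda(s)&=\max_{x>0}\{\zeta((1+s)x)-(1+s)\zeta(x)-J(x)\},\\
h(\kappa)&=\min_{x>0}\Big\{J(x)+2\int_0^\kappa\operatorname{arsinh}\frac{t+1/2}{x}\,dt\Big\},\\
g(\kappa)&=(1+\kappa)\log(1+\kappa)-\kappa\log\kappa.
\end{aligned}
$$
Lemma 3 below shows that $\Lambda$ is differentiable and strictly convex, and that $g-h$ has a unique maximizer $\kappa_*$. It also shows that
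$$R_0=\Lambda'(0)\ <\ R_1:=\Lambda'(1)\ <\ R_2:=g(\kappa_*).$$
The critical exponent is the continuous function
$$
\mathcal E(R)=
\begin{cases}
0,&R\le R_0,\\
\max_{0\le s\le1}\{sR-\Lambda(s)\},&R_0\le R\le R_1,\\
R-\Lambda(1),&R_1\le R\le R_2,\\
h(g^{-1}(R)),&R\ge R_2.
\end{cases}\tag{2}
$$

For $\mu R>\mathcal E(R)$ we use the following test functions.

*Case $R\le R_1$.* Choose $s\ge0$ with $\Lambda'(s)>R$ and $s\Lambda'(s)-\Lambda(s)<\mu R$. Let $x_s$ be the maximizer defining $\Lambda(s)$, and put
$$t_s=\zeta'((1+s)x_s),\qquad A=x_st_s\sqrt{n/\theta},\qquad B=x_s\sqrt{n(1-t_s^2)/\theta}.$$
Define
$$\mathcal A_u=\{y:A\le|u^\top y|\le A+1,\ \ B-1\le\|y-uu^\top y\|\le B\},$$
and take $\phi_u=1_{\mathcal A_u}/\mathbb P(\Delta u+\varepsilon_1\in\mathcal A_u)$.

*Case $R>R_1$.* If $R<R_2$, take $\kappa=\kappa_*$. Otherwise take $\kappa>g^{-1}(R)$ with $h(\kappa)<\mu R$. Let $K=2\lceil\kappa n/2\rceil$.

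Let $Q_k$ be the Gegenbauer polynomial of degree $k$ for the unit sphere of $\mathbb R^n$, normalized by $Q_k(1)=1$. With $I_\nu$ the modified Bessel function and $\nu=n/2-1$, put
$$\ell_k(x)=\frac{I_{\nu+k}(x)}{I_\nu(x)},\qquad \lambda_k=\mathbb E\,\ell_k(\Delta\|\Delta u+\varepsilon_1\|)^2 .$$
The test function is
$$\phi_u(y)=\lambda_K^{-1}\,\ell_K(\Delta\|y\|)\,Q_K(u^\top y/\|y\|).$$

**Theorem 3.** *Let Assumptions 1 and 3 hold with $\mu R>\mathcal E(R)$. For every sufficiently small $\eta>0$ there are $c_*$ and $\gamma$, depending only on $(\theta,R,\mu,\eta)$, for which the algorithm succeeds with probability tending to one. It evaluates the test function $p^{O(1)}$ times.*

**Theorem 4.** *Let Assumption 3(i) hold with $\mu R<\mathcal E(R)$.*

*(i) In the balanced design, $\mathcal I(u_1;Y)\to0$. For every $\eta>0$ and every data-dependent list $\mathcal U$ of $\lesssim\bar d$ unit vectors,*
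$$\mathbb P\Big(\max_{u\in\mathcal U}(u^\top u_1)^2\ge1-e^{-2R}+\eta\Big)\to0.$$

*(ii) There are two random designs, with $\bar d$ and $\bar d+1$ clusters, under which the laws of $Y$ have total variation distance tending to zero. Both satisfy Assumption 3, and satisfy Assumption 1 with probability tending to one.*

**Remark 4.** (i) The value $1-e^{-2R}$ is the limiting squared correlation attained by $\bar d$ random directions chosen without the data.

(ii) The three nonzero pieces of (2) reflect different obstacles. In the first, a cluster must contain some series whose noise happens to be favourable. In the second, weak evidence is accumulated over many series. In the third, only about $e^{ng(\kappa)}$ harmonic coefficients rise above the noise, where $h(\kappa)=\mu R$. Recovery is possible when these coefficients outnumber the clusters.

**Example 2.** For $\theta=1$, numerical evaluation gives $R_0\approx0.347$, $R_1\approx0.582$, $R_2\approx0.918$ and $\Lambda(1)\approx0.482$. Take factor strength $\delta=1/2$, so that $\mu=1$. The equation $\mathcal E(R)=R$ has its positive root at $R\approx1.55$, in the third phase. Recovering the factors therefore takes about $0.65\log d$ time points, while classification needs at least $2.88\log d$.

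## 6 Miscellaneous comments

**Computation.** The net has size exponential in $n$. This is polynomial in $p$ for short panels, with a large exponent. For long panels Theorem 1 is a statistical benchmark, and we do not know whether an efficient method attains it.

**Scope.** A known temporal covariance shared by all the noise series can be removed by whitening, after which the assumptions refer to the whitened factors. We do not treat cross-correlated noise, clusters of different orders of size or strength, adaptation to $(\bar d,\mu,\Delta)$, or the behaviour exactly on the boundaries. The short-panel result also excludes common factors and non-isotropic factor laws.

**Estimation after clustering.** In the region between the two thresholds, the clustering error tends to one while $d$ and every $r_j$ are found exactly. The accuracy attainable for the factor spaces is therefore not limited by the accuracy of the partition.

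## Supplementary Material

### S.1 The voting argument

Put $m_0=\bar d^{\,\mu}$. For $\varepsilon\sim N(0,I_n)$ define
$$F_u(v)=\mathbb E\phi_u(v+\varepsilon),\qquad \sigma_u(v)=\mathbb E\min\{\phi_u(v+\varepsilon)^2/m_0,\ |\phi_u(v+\varepsilon)|\}.$$
Let $\bar S_q(u)$ and $\Sigma_q(u)$ be the sums of $F_u(Xa_i+v_i)/m_0$ and $\sigma_u(Xa_i+v_i)/m_0$, respectively, over $i\in\mathcal B_q$.

Call $u$ *near* if it is within $2\gamma$ of some $\mathbb S_j$. Call it *far* if its distance from every $\mathbb S_j$ exceeds $\eta$. With probability tending to one, the blocks have the following property.

**(B)** Each block contains $\lesssim m_0$ members of each cluster and $\lesssim m_0\bar d$ members of $\mathcal C_0$. If $u$ is within $2\gamma$ of $\mathbb S_j$, each block contains $\gtrsim m_0$ members of $\mathcal C_j$ with $|u^\top v_i|\ge(1-5\gamma)\Delta$.

To see this, apply Assumption 1 at the points of a $\gamma$-net of each $\mathbb S_j$, and use Chernoff's inequality. There are $O(nd)$ events, each with failure probability at most $\exp(-\bar d^{\,\mu/2})$. The $n=m/m_0$ series removed in Step 1 are negligible.

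**Lemma 1.** *Condition on everything except the noise in the blocks. Suppose that $\eta<1/2$ and that the $\mathbb S_j$ are more than $5\eta$ apart. Suppose that for all $q$ and $u\in\mathcal N$,*
$$\Sigma_q(u)\le\bar d^{\,-c_*},\qquad \bar S_q(u)\le\bar d^{\,-c_*}\ \ (u\text{ far}),\qquad \bar S_q(u)\ge\bar d^{\,-c_*/5}\ \ (u\text{ near}).\tag{3}$$
*Suppose also that every point of every $\mathbb S_j$ is within $2\gamma$ of $\mathcal N$. Then the algorithm succeeds with probability tending to one.*

*Proof.* Let $\xi_i$ be independent and put $\Sigma=\sum_i\mathbb E\min(\xi_i^2,|\xi_i|)$. Splitting at $|\xi_i|=1$ gives
$$\mathbb E\Big|\sum_i(\xi_i-\mathbb E\xi_i)\Big|\le\sqrt\Sigma+2\Sigma.$$
By Markov's inequality, a block votes wrongly on a near or far point with probability at most $6\bar d^{\,-c_*/4}$. The blocks are independent. Hence some near or far point is decided wrongly with probability at most
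$$(3/\gamma)^n\,2^n\,(6\bar d^{\,-c_*/4})^{n/2}\to0.$$

Otherwise every retained point is within $\eta$ of some $\mathbb S_j$, and every point of $\mathbb S_j$ is within $\eta$ of a retained point. Points attached to different spheres are not joined. Points attached to the same sphere form one component, because the sphere is connected once antipodes are identified. Thus $\widehat d=d$.

The true subspace is a valid choice in Step 5. The unit sphere of any valid choice is within Hausdorff distance $2\eta$ of $\mathbb S_j$. This gives $\|\widehat\Pi_j-\Pi_j\|\le2\eta<1$, and hence $\widehat r_j=r_j$. ∎

We also need a truncation bound. If $L=dP'/dP$ and $s>0$, then
$$
\mathbb E_{P'}\min(\phi^2/m_0,|\phi|)\le\frac{\bar d}{m_0}\mathbb E_P\phi^2+\big(\bar d^{\,-s}\,\mathbb E_P\phi^2\ \mathbb E_PL^{2+s}\big)^{1/2}.\tag{4}
$$
To prove it, use $\phi^2/m_0$ on $\{L\le\bar d\}$. On the complement use $|\phi|$, the Cauchy–Schwarz inequality and $L^2\le\bar d^{\,-s}L^{2+s}$.

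### S.2 Proof of Theorem 1

Here $F_u(v)$ and $\sigma_u(v)$ depend only on $x=u^\top v$. Denote them by $F(x)$ and $\sigma(x)$.

**Lemma 2.** *The function $F$ is nonnegative and increasing in $|x|$. There are $c_0,t_0>0$ such that:*

*(a) $F(x)+\sigma(x)\le\bar d^{\,-1-c_0}$ for $|x|\le2t_0\Delta$;*

*(b) $\sigma(x)\le\bar d^{\,-c_0}$ for $|x|\le(1+t_0)\Delta$;*

*(c) $F(t\Delta)\doteq\bar d^{\,\chi(t)}$ for fixed $t\in(0,1]$, where $\chi$ is continuous, strictly increasing and $\chi(1)=0$.*

*Proof.* Let $\alpha\ge1/3$. Gaussian tail bounds give $F(t\Delta)\doteq\bar d^{\,\chi(t)}$ for $0\le t<1+s$, with
$$\chi(t)=\alpha s^2-\alpha(1+s-t)^2.$$
Also $\sigma(x)\lesssim\bar d^{\,\alpha s^2-\mu}F(x)$. Since $\chi(0)<-1$ and $\alpha s^2<\mu$, all the claims hold for small $t_0$.

Let $\alpha<1/3$. Then $F(x)=(x/\Delta)^K$, so $\chi(t)=2\alpha\log t$. Expanding $\mathrm{He}_K(x+\mathsf N)$ in Hermite polynomials of $\mathsf N$ gives
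$$\mathbb E\psi(x+\mathsf N)^2=\frac{K!}{\Delta^{2K}}\sum_{l=0}^K\binom Kl\frac{x^{2l}}{l!}\le\frac{K!}{\Delta^{2K}}\,e^{2\sqrt K|x|}.$$
By Stirling's formula, $K!/\Delta^{2K}\doteq\bar d^{\,-2\alpha}$. Since $\mu+2\alpha>1$, part (a) holds for small $t_0$.

For (b), apply (4) with $P=N(0,1)$ and $P'=N(x,1)$. The first term is $\lesssim\bar d^{\,1-\mu-2\alpha}$. The square of the second is at most $\bar d$ to the power
$$-s-2\alpha+\alpha(1+t_0)^2(1+s)(2+s)+o(1).$$
At $t_0=0$ the leading part equals $s(3\alpha+\alpha s-1)$. It is therefore negative if we choose first $s$ and then $t_0$ small. ∎

We next treat Step 1 when $r_0\ge1$. Write the matrix of the series set aside as $Y_0=XA_0^\top+V_0+E_0$. We have $\|E_0\|=O_p(\sqrt n)$. By Chebyshev's inequality, $\|A_0\|_{\min}\ge c\sqrt n$ with probability tending to one.

Two sampled series share a cluster with probability $o(1)$. So Assumption 2(ii) gives
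$$\mathbb E\|V_0\|^4\le\mathbb E\sum_{i,i'}(v_i^\top v_{i'})^2=o(n^2\Delta^4),$$
where the sum is over the sampled series. The $(r_0+1)$-th singular value of $Y_0$ is at most $\|V_0+E_0\|$. Therefore
$$\|(I_n-\widehat\Pi_X)XA_0^\top\|\le2\|V_0+E_0\|=o_p(\sqrt n\,\Delta).$$
It follows that $\|(I_n-\widehat\Pi_X)X\|=o_p(\Delta)$ and $\|\widehat\Pi_X-\Pi_X\|=o_p(1)$. Consequently $|u^\top Xa_i|=o_p(\Delta)$ uniformly in $i$ and $u\in\mathcal N$. With probability tending to one, every point of every $\mathbb S_j$ is also within $2\gamma$ of $\mathcal N$.

Now fix $u\in\mathcal N$, and let $\mathcal J=\{j:\|\Pi_ju\|>t_0\}$. Bounding the block Gram matrix of these subspaces gives
$$|\mathcal J|t_0^2\le\Big\|\sum_{j\in\mathcal J}\Pi_j\Big\|\le1+|\mathcal J|\max_{j\ne l}\|\Pi_j\Pi_l\|.$$
Hence $|\mathcal J|\le2/t_0^2$. Lemma 2(a) applies to every series outside these clusters, and Lemma 2(b) to every series inside them. By (B), $\Sigma_q(u)\lesssim\bar d^{\,-c_0}$.

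If $u$ is far, then $\|\Pi_ju\|\le1-\eta^2/2$ for all $j$, and so
$$\bar S_q(u)\lesssim\bar d^{\,-c_0}+\bar d^{\,\chi(1-\eta^2/4)}.$$
If $u$ is near, then (B) and $F\ge0$ give $\bar S_q(u)\gtrsim\bar d^{\,\chi(1-6\gamma)}$.

Choose $c_*<\min\{c_0,-\chi(1-\eta^2/4)\}$, and then choose $\gamma$ with $\chi(1-6\gamma)>-c_*/5$. This gives (3). The spheres are at least $\sqrt2-o(1)$ apart, so Lemma 1 applies. ∎

### S.3 Proof of Theorem 2

Let $P$ be the law of $y=z+\varepsilon$ when $z$ has the factor law. Let $L_z$ be the density of $N(z,I_n)$ with respect to $P$. Write $L=L_z(y)$ under the joint law of $(z,y)$, so that $\mathbb EL^s=\mathbb E_z\mathbb E_PL_z^{1+s}$.

In the balanced design the factors $Z=(z_1,\dots,z_d)$ are independent, and the series are independent given $Z$. Hence, for $0<s\le1$,
$$
\mathcal I(z_1;Y)\le\frac{\mathcal I(Z;Y)}d\le\frac pd\,\mathbb E\log\Big(\frac1d\sum_jL_{z_j}(y_1)\Big)\le\frac pd\,\mathbb E\log\Big(1+\frac Ld\Big)\le\frac{p\,\mathbb EL^s}{s\,d^{1+s}}.\tag{5}
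$$
The third step is Jensen's inequality over the $d-1$ factors which did not generate $y_1$. This is the channel resolvability bound of Hayashi (2006). The reduction to a single series was also used by Romanov *et al.* (2022).

We claim that
$$\mathbb EL^s\lesssim\bar d^{\,\alpha s(1+s)}.\tag{6}$$
Under (G), let $\rho_k$ be the eigenvalues of $\theta\Gamma(I_n+\theta\Gamma)^{-1}$. A Gaussian integral gives
$$\mathbb EL^s=\prod_k(1-\rho_k)^{-s/2}(1-s^2\rho_k)^{-1/2}.$$
Since $\max_k\rho_k\to0$ and $\sum_k\rho_k\sim\Delta^2$, (6) follows.

Under (S), $L=e^{z^\top y}/M(\Delta\|y\|)$. Here $M\ge1$ is the moment generating function of one coordinate of a uniform unit vector. It is increasing on $[0,\infty)$, and (7) below gives $\log M(x)\ge\{1-o(1)\}x^2/(2n)$ for $x=o(n)$. Bound $\|y\|$ below by the norm of its component orthogonal to $z$, which is independent of $z^\top y$. For every fixed $t\in(0,1)$ this gives
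$$\mathbb EL^s\le e^{(s+s^2/2)\Delta^2}\big(e^{-s(1-t)\Delta^2/2}+e^{-c_tn}\big),$$
and (6) follows again.

**Part (i).** Take the maximizing $s$ in $\mu_L(\alpha)$, which is positive. Then (5) and (6) give $\mathcal I(z_1;Y)=o(n)$.

Both factor laws satisfy $\mathbb Ee^{w^\top z}\le e^{C\theta\|w\|^2}$. If $z_1$ were independent of $Y$, the event in the theorem would therefore have probability at most $2\bar d^{\,C}e^{-c\eta^2n}\le e^{-c'n}$. By the data processing inequality for its indicator, its true probability is at most $\{\mathcal I(z_1;Y)+\log2\}/(c'n)$, which tends to zero.

**Part (ii).** Put $d=\bar d$, $p=\lceil2md\rceil$ and $r_0=0$. In the first design each series independently joins cluster $j$ with probability $1/(2d)$ for each $j\le d$, and is otherwise unclustered. In the second, each unclustered series is then moved with probability $1/d$ to a new cluster with factor $z$. In both designs the loadings are independent uniform signs.

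Reveal the members of the first $d$ clusters and their data. The remaining $p'\le p$ series are pure noise in the first design. Write $\mathbb E_0$ for expectation under that law. Given $z$, the likelihood ratio of the second design is
$$\mathcal L_z=\prod_{i=1}^{p'}\Big[1+d^{-1}\big\{e^{-\|z\|^2/2}\cosh(z^\top y_i)-1\big\}\Big].$$
We use a truncated second moment argument, a method applied to clustering by Banks *et al.* (2018).

Fix a small $t>0$, and call $z$ *typical* if $\|z\|^2\le(1+t)\Delta^2$. This has probability tending to one. Since $f\log f-f+1\le C_s|f-1|^{1+s}$ for $f\ge0$, we have, uniformly over typical $z$,
$$\mathbb E_0\mathcal L_z\log\mathcal L_z\le Cp\,d^{-1-s}e^{s(1+s)\|z\|^2/2}=o(n).$$
Under the alternative, the negative part of $\log\mathcal L_z$ has mean at most one. Markov's inequality therefore gives a sequence $T=o(n)$ such that
$$\widetilde{\mathcal L}=\mathbb E_z\big[\mathcal L_z1\{\mathcal L_z\le e^T,\ z\text{ typical}\}\big]$$
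satisfies $\mathbb E_0\widetilde{\mathcal L}\to1$.

Let $z'$ be an independent copy of $z$, and put $x=z^\top z'$. Given a typical $z$, the variable $x$ is sub-Gaussian with variance parameter $C\Delta^4/n$. Note that $\mu<1$. The event $|x|>\frac{1-\mu}2\log d$ has probability at most $2e^{-cn}$. It contributes at most $2e^{T-cn}\to0$ to $\mathbb E_0\widetilde{\mathcal L}^2$.

On the complement, the bound $\cosh x-1\le x^2e^{|x|}/2$ gives
$$\mathbb E_0\mathcal L_z\mathcal L_{z'}=\{1+d^{-2}(\cosh x-1)\}^{p'}\le\exp\big(Cn\,d^{-(1-\mu)/2}x^2\big).$$
The expectation of the right side tends to one, uniformly over typical $z$, because $d^{-(1-\mu)/2}\Delta^4\to0$. Thus $\mathbb E_0\widetilde{\mathcal L}^2\le1+o(1)$, and $\widetilde{\mathcal L}\to1$ in $L^1$. The full likelihood ratio has mean one and is at least $\widetilde{\mathcal L}$, so it also tends to one in $L^1$. All bounds are uniform in $p'\le p$. ∎

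### S.4 Harmonic analysis for short panels

From now until the end of S.6, Assumption 3(i) holds. Thus $\bar d^{\,o(1)}=e^{o(n)}$ and $m\doteq m_0\doteq e^{n\mu R}$. We write $L_u$ for $L_{\Delta u}$.

The following facts are standard (Atkinson and Han 2012, Chapter 2). The spherical harmonics of degree $k$ have dimension
$$D_k=\binom{n+k-1}k-\binom{n+k-3}{k-2},$$
and reproducing kernel $D_kQ_k(u^\top e)$. Hence $|Q_k|\le1$. For uniform $e$ and $k\ge1$, the variable $Q_k(u^\top e)$ has mean zero and variance $1/D_k$. Moreover
$$e^{xt}/M(x)=\sum_{k\ge0}D_k\ell_k(x)Q_k(t),\qquad M'/M=\ell_1.$$
Thus $L_u(y)$ equals this series at $x=\Delta\|y\|$ and $t=u^\top y/\|y\|$. We also use the cap bound $\mathbb P(|u^\top e|\ge t)\le(1-t^2)^{(n-1)/2}$ for $0\le t\le1$.

For $a\ge0$ the ratio $I_{a+1}(x)/I_a(x)$ increases in $x$. It lies between $e^{-\operatorname{arsinh}((a+1)/x)}$ and $e^{-\operatorname{arsinh}(a/x)}$ (Amos 1974). So $\ell_k$ is nondecreasing with values in $[0,1]$. Integrating or multiplying these bounds gives, uniformly in $x>0$,
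$$0\le\log M(nx)-n\zeta(x)\le Cx,\tag{7}$$
$$\log\ell_k(nx)=-n\int_0^{k/n}\operatorname{arsinh}\frac{t+1/2}x\,dt+O(k/n).\tag{8}$$

**Lemma 3.** *(a) For fixed $s\ge0$, $\mathbb E_PL_u^{1+s}\doteq e^{n\Lambda(s)}$. The function $\Lambda$ is continuously differentiable and strictly convex, with $\Lambda(0)=0$ and $\Lambda'(0)=R_0$. The maximizer $x_s$ is unique, and $x_s\zeta'(x_s)\ge\theta$. In the definition of $\mathcal A_u$ we have $A\ge\Delta$ and $B\le\sqrt n$.*

*(b) Uniformly for $k\le Cn$, we have $D_k\doteq e^{ng(k/n)}$ and $\lambda_k\doteq e^{-nh(k/n)}$. The function $h$ is increasing and convex. The function $g-h$ is strictly concave, with maximizer $\kappa_*>0$ and maximum $\Lambda(1)$. For $\kappa\ge\kappa_*$,*
$$\sum_{k>\kappa n}D_k\lambda_k\doteq e^{n\{g(\kappa)-h(\kappa)\}}.$$

*(c) $R_1<R_2$.*

*Proof.* Put $\tau=\zeta'$. Then
$$\tau(x)=\sqrt{1+(2x)^{-2}}-(2x)^{-1},\qquad 1/\tau(x)-\tau(x)=1/x.$$
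The function $\tau$ increases, and $\tau(x)/x$ decreases.

The density of $P$ with respect to $N(0,I_n)$ is $e^{-\Delta^2/2}M(\Delta\|y\|)$. By (7), the density of $\Delta\|y\|/n$ is therefore
$$\exp\{-nJ(x)+O(\log n+x+|\log x|)\}.$$
Laplace's method with (7) and (8) gives the stated exponents of $\mathbb E_PL_u^{1+s}$ and $\lambda_k$. The exponent of $D_k$ follows from Stirling's formula.

(a) The stationarity equation for $\Lambda(s)$ is
$$x/\theta=1/x+(1+s)\tau((1+s)x)-s\tau(x).\tag{9}$$
With $w=1/(2x)$, its right side equals
$$(1+s)w+\sqrt{(1+s)^2+w^2}-s\sqrt{1+w^2},$$
which increases in $w$. So (9) has a unique root, continuous in $s$, and $\Lambda'(s)=x_st_s-\zeta(x_s)$. Strict convexity holds because $\Lambda$ is an attained maximum of strictly convex functions of $s$.

At $s=0$ the root is $x_0=\sqrt{\theta(1+\theta)}$. This gives $x_0\tau(x_0)=\theta$, $\Lambda(0)=0$ and $\Lambda'(0)=R_0$. The right side of (9) is at least its value at $s=0$, so $x_s\ge x_0$. Hence $x_st_s\ge x_s\tau(x_s)\ge\theta$, and $A\ge\Delta$.

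Equation (9) also reads $x_s/\theta=(1+s)/t_s-s\tau(x_s)$. Therefore $B^2/n=x_st_s/\{(1+s)\theta\}\le1$.

(b) The stationarity equation for $h(\kappa)$ is
$$x/\theta+\tau(x)=2\sqrt{1+(\kappa+1/2)^2/x^2}.\tag{10}$$
Its left side increases in $x$ and its right side decreases. The unique root $x(\kappa)$ increases with $\kappa$. By (10), so does $(\kappa+1/2)/x(\kappa)$. Thus
$$h'(\kappa)=2\operatorname{arsinh}\{(\kappa+1/2)/x(\kappa)\}$$
is positive and increasing. Since $g'(\kappa)=\log(1+1/\kappa)$ decreases from $\infty$ to $0$, the maximizer $\kappa_*$ exists and is unique.

For large degrees, the Bessel bounds give $\ell_k(x)\le(x/2)^k/k!$. Also $\mathbb E\|y\|^{2k}\le\{C(n+k)\}^k$, and $D_k\le4^k$ for $k\ge n$. Hence $D_k\lambda_k\le(Cn/k)^k$ for $k\ge n$. Degrees beyond a large multiple of $n$ are thus negligible, which proves the formula for the sum. Parseval's identity $\mathbb E_PL_u^2=\sum_kD_k\lambda_k$ then gives $\Lambda(1)=\max(g-h)$.

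(c) At $\kappa=\kappa_*$, the equation $g'=h'$ gives
$$x:=x(\kappa)=(1+2\kappa)\sqrt{\kappa(1+\kappa)},\qquad t:=\tau(2x)=\frac{2\sqrt{\kappa(1+\kappa)}}{1+2\kappa}.$$
Equation (10) becomes $x/\theta+\tau(x)=2/t=1/x+2t$, which is (9) at $s=1$. So $x=x_1$, and the definition of $\zeta$ gives
$$R_1=xt-\zeta(x)\le-\tfrac12\log(1-t^2)=\log(1+2\kappa)<g(\kappa).$$
The last inequality compares the collision and Shannon entropies of the geometric law with mean $\kappa$. ∎

### S.5 Proof of Theorem 3

**Lemma 4.** *There is $c_0>0$ such that the following hold uniformly over $v=b\Delta e$, with $|b|\le1$ and $\|e\|=1$.*

*(a) $|F_u(v)|\lesssim1$. For each $t>0$ there is $c_t>0$ such that $|F_u(v)|\le e^{-c_tn}$ whenever $|u^\top e|\le1-t$.*

*(b) For each $c'>0$ there is $t'>0$ such that $F_u(v)\ge0$ if $|u^\top e|\ge1-t'$, and $F_u(v)\ge e^{-c'n}$ if $|b\,u^\top e|\ge1-t'$.*

*(c) For uniform $e$, $|\mathbb E_eF_u(v)|+\mathbb E_eF_u(v)^2+\mathbb E_e\sigma_u(v)\le e^{-(R+c_0)n}$.*

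*(d) $\sigma_u(v)\le e^{-c_0n}$.*

*Proof.* The test functions are even, so we may take $b\ge0$. Let $P_b$ be the law of $b\Delta e+\varepsilon$ for uniform $e$. Thus $P_1=P$.

*Case $R\le R_1$.* Put $\pi_0=\mathbb P(\Delta u+\varepsilon\in\mathcal A_u)$. On $\mathcal A_u$ we have $\Delta\|y\|/n\to x_s$ and $|u^\top y|/\|y\|\to t_s$, uniformly. Under $P$ the direction of $y$ is uniform and independent of its norm. Therefore
$$P(\mathcal A_u)\doteq e^{n\{-J(x_s)+\frac12\log(1-t_s^2)\}},\qquad \pi_0\doteq P(\mathcal A_u)\,e^{n\Lambda'(s)}\doteq e^{-n\{s\Lambda'(s)-\Lambda(s)\}}.$$

The components of $v+\varepsilon$ along $u$ and orthogonal to $u$ are independent. By Anderson's inequality, the orthogonal constraint in $\mathcal A_u$ has probability at most $\mathbb P(\chi_{n-1}\le B)$. Since $B\le\sqrt n$, this is $\doteq\mathbb P(B-1\le\chi_{n-1}\le B)$. Since $|u^\top v|\le\Delta\le A$, the other constraint then gives
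$$0\le F_u(v)\lesssim\exp\{-(\Delta-|u^\top v|)^2/2\}.$$
This proves (a).

On $\mathcal A_u$ we have $\|y\|=O(\sqrt n)$. Comparing Gaussian densities there gives
$$F_u(v)\ge\exp\Big(-C\sqrt n\,\min_\pm\|v\pm\Delta u\|\Big),$$
which proves (b).

On $\mathcal A_u$, the density of $P_b$ with respect to $N(0,I_n)$ has exponent $\zeta(bx_s)-b^2\theta/2$. Its derivative in $b\in[0,1]$ is at least $b\{x_s\tau(x_s)-\theta\}\ge0$. Hence $P_b(\mathcal A_u)\lesssim P(\mathcal A_u)$, and
$$\mathbb E_eF_u(v)\lesssim e^{-n\Lambda'(s)}.$$
Finally $F_u^2\lesssim F_u$ and $\sigma_u\le F_u/(m_0\pi_0)$. The two conditions on $s$ now give (c) and (d).

*Case $R>R_1$.* For either choice of $\kappa$,
$$g(\kappa)>R,\qquad \mu R+g(\kappa)-h(\kappa)>R.\tag{11}$$
Condition on $\|y\|$ and use the expansion in S.4. This gives
$$F_u(v)=\beta(b)\,Q_K(u^\top e),\qquad \beta(b)=\lambda_K^{-1}\,\mathbb E_{P_b}\{\ell_K(\Delta\|y\|)\,\ell_K(b\Delta\|y\|)\}.$$
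The function $\ell_K$ is increasing, and $\|y\|$ is stochastically increasing in $b$. Therefore
$$0\le\beta(b)\le1,\qquad \mathbb E_{P_b}\phi_u^2\le(D_K\lambda_K)^{-1},\qquad \mathbb E\phi_u(v+\varepsilon)^2\le\lambda_K^{-1}.\tag{12}$$
In particular $\mathbb E_eF_u=0$ and $\mathbb E_eF_u^2\le1/D_K$. Part (c) follows from (11) and (12).

Laplace's integral formula states that $Q_K(t)=\mathbb E(t+\mathrm i\sqrt{1-t^2}\,T)^K$, where $T$ is a coordinate of a uniform unit vector in $\mathbb R^{n-1}$. Hence
$$|Q_K(t)|\le\{(1+t^2)/2\}^{K/2}+\mathbb P(T^2>1/2),$$
which with the cap bound proves (a).

The zeros of $Q_K$ are the eigenvalues of its Jacobi matrix. This matrix has zero diagonal, and its squared off-diagonal entries are
$$\frac14\Big\{1-\frac{(n-2)(n-4)}{(2k+n-2)(2k+n-4)}\Big\},\qquad 1\le k<K.$$
Since $K=O(n)$, all zeros lie in $[-1+c,1-c]$ for some $c>0$. Factorizing $Q_K$ gives
$$Q_K(t)\ge\{1-(1-|t|)/c\}^K\qquad\text{for }1-c\le|t|\le1.$$
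Next, restrict the expectation defining $\beta(b)$ to $|\Delta\|y\|/n-x(\kappa)|\le1/n$. By (7) and (8), $\beta(b)\gtrsim e^{-C(1-b)n}$ for $b\ge1/2$. These two bounds prove (b).

If $R\ge R_2$, then (12) gives $\sigma_u(v)\le(m_0\lambda_K)^{-1}$. Part (d) follows because $h(\kappa)<\mu R$.

If $R_1<R<R_2$, apply (4) to the laws $N(v,I_n)$ and $P_b$. The randomization $y\mapsto by+\sqrt{1-b^2}\,\varepsilon'$, with fresh standard normal $\varepsilon'$, maps $N(\Delta e,I_n)$ and $P$ to these two laws. By Jensen's inequality, the likelihood ratio moment in (4) is thus $\lesssim e^{n\Lambda(1+s)}$. Since $D_K\lambda_K\doteq e^{n\Lambda(1)}$, we obtain
$$\sigma_u(v)\lesssim e^{n\{R-\mu R-\Lambda(1)\}}+e^{n\{\Lambda(1+s)-\Lambda(1)-sR\}/2}.$$
The first exponent is negative by assumption. The second is negative for small $s>0$, because $R>\Lambda'(1)$. ∎

To prove the theorem, take $5\eta<e^{-2R}$. By the cap bound, the $\mathbb S_j=\{\pm u_j\}$ are more than $5\eta$ apart, except with probability at most $d^2(5\eta)^{n-1}\to0$.

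Condition on the memberships, loadings and blocks, and assume (B). Fix $q$ and $u\in\mathcal N$. Let $\xi_j$ be the contribution of cluster $j$ to $\bar S_q(u)$, and put
$$\xi_j'=\xi_j\,1\{\operatorname{dist}(u,\mathbb S_j)>\eta\}.$$
These variables are independent over $j$. The indicator vanishes with probability at most $\eta^{n-1}$. By (B) and Lemma 4(a) and (c), there is $c_1\in(0,c_0)$, not depending on $\gamma$, such that
$$\max_j|\xi'_j|+\sum_j|\mathbb E\xi'_j|+\sum_j\mathbb E\xi_j'^2\le e^{-c_1n}.$$
Bernstein's inequality gives $|\sum_j\xi_j'|\le2e^{-c_1n/4}$, except with probability $2\exp(-e^{c_1n/2}/3)$.

By Lemma 4(c) and (d), the same argument without the indicators bounds the total contribution of the clusters to $\Sigma_q(u)$. The unclustered series contribute $\lesssim e^{-c_0n}$ in absolute value to both sums, by Lemma 4(c) with $b=0$. The failure probabilities are doubly exponentially small, so these bounds hold simultaneously for all $q$ and $u\in\mathcal N$.

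The first two conditions of (3) follow with $c_*=c_1/(5R)$. If $u$ is within $2\gamma$ of $\mathbb S_j$, then no other sphere is within $\eta$ of $u$. For $\gamma$ small enough, (B) and Lemma 4(b) give $\xi_j\ge\bar d^{\,-c_*/10}$. This gives the third condition, and Lemma 1 applies. Finally $|\mathcal N|=e^{O(n)}=p^{O(1)}$. ∎

### S.6 Proof of Theorem 4

Put $d=\bar d$ and $p=\lceil md\rceil$. Write $L_u=H_u+G_u$, where $H_u$ contains the harmonics of degree at most $K$. Put
$$N=\sum_{k\le K}D_k,\qquad \Theta=d^{-s}\,\mathbb E_P|G_u|^{1+s}.$$
We choose $K$ and $s$ as follows.

- If $R\le R_2$, take $K=0$, so that $G_u=L_u-1$. Let $s\in(0,1]$ maximize $sR-\Lambda(s)$.
- If $R>R_2$, take $s=1$ and $K=\lfloor\kappa n\rfloor$, where $\kappa_*<\kappa<g^{-1}(R)$ and $h(\kappa)>\mu R$.

In both cases Lemma 3 gives
$$N/d\le e^{-cn},\qquad m\Theta\le e^{-cn}.\tag{13}$$

Let $\varphi(u)\in\mathbb R^N$ list an orthonormal basis of the harmonics of degree at most $K$, starting with the constant function. Then $\|\varphi(u)\|^2=N$ and $\mathbb E\varphi\varphi^\top=I_N$. Since $0\le\ell_k\le1$, we can write $H_u(y)=\varphi(u)^\top w(y)$ with $\|w(y)\|^2\le N$. For each fixed $y$ and uniform $u$,
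$$|H_u(y)|\le N,\qquad \mathbb EH_u(y)=1,\qquad \mathbb EH_u(y)^2\le N,\qquad \mathbb EG_u(y)=0.$$

Take probabilities $\pi_1,\dots,\pi_d\le2/d$ summing to one, independent of the factors. Put $f=\sum_j\pi_jL_{u_j}$, and split it correspondingly as $f=f_H+f_G$. Let $y\sim P$ be independent of the factors and weights.

The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum_j\xi_j|^r\le2\sum_j\mathbb E|\xi_j|^r$ for independent centred variables and $1\le r\le2$. Apply it to $f_G$, and apply Bernstein's inequality to $f_H$, both conditionally on $y$. This gives
$$\mathbb P(f_H<3/4)\le e^{-cd/N},\qquad \mathbb E|f_G|^{1+s}\le C\Theta,\qquad \mathbb P(f<1/2)\le C\Theta+e^{-cd/N}.\tag{14}$$

**Part (i).** If $R\le R_2$, then (5) and Lemma 3(a) give $\mathcal I(u_1;Y)\to0$.

Let $R>R_2$, and take $\pi_j=1/d$. Round $d^{-1}\sum_j\varphi(u_j)$ to the nearest point $\widetilde\varphi$ of a $p^{-1}$-net of the ball of radius $\sqrt N$. The entropy of $\widetilde\varphi$ is at most $N\log(3p\sqrt N)=O(nN)$.

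Put $\widetilde f=\max(\widetilde\varphi^\top w,1/2)$ and $b=\int\widetilde f\,dP$. Two applications of $\log x\le x-1$ give
$$\int f\log\frac{f}{\widetilde f/b}\,dP\le\int\frac{(f-\widetilde f)^2}{\widetilde f}\,dP\le2\int(f-\widetilde f)^2\,dP.$$
Moreover
$$|f-\widetilde f|\le|f_G|+\sqrt N/p+(1/2-f_H)_+.$$
Conditionally on $\widetilde\varphi$, use the product of $p$ copies of $\widetilde f/b$ as a reference density for $Y$. With (14), this yields
$$
\begin{aligned}
\mathcal I(Z;Y)&\le O(nN)+\mathcal I(Z;Y\mid\widetilde\varphi)\\
&\le O(nN)+Cp\big(\Theta+Np^{-2}+N^2e^{-cd/N}\big).
\end{aligned}
$$
This is $o(d)$ by (13). Hence $\mathcal I(u_1;Y)\le\mathcal I(Z;Y)/d\to0$.

By Pinsker's inequality, the joint law of $(u_1,Y)$ is within $o(1)$ in total variation of the product of its marginals. Under the product law, the assertion about lists follows from the cap bound and a union bound.

**Part (ii).** Let $u_0,\dots,u_d$ be independent uniform directions. Independently of them, let $W_0,\dots,W_d$ be independent with density $2\sin^2(\pi x)$ on $[1,2]$. All loadings equal one. Labels are drawn independently with probabilities proportional to the $W_j$, from $\{1,\dots,d\}$ in design A and from $\{0,\dots,d\}$ in design B. Both designs satisfy the stated assumptions. We hide cluster 0 by changing the other weights.

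Let $\Phi$ be the $N\times d$ matrix with columns $\varphi(u_1),\dots,\varphi(u_d)$, and let $\Omega=\{\Phi\Phi^\top\succeq(d/2)I_N\}$. Consider independent positive semidefinite $N\times N$ matrices of norm at most $b$ whose means sum to $dI_N$. The matrix Chernoff inequality (Tropp 2012) states that their sum has an eigenvalue below $d/2$ with probability at most $Ne^{-d/(8b)}$. Taking $b=N$ shows that $\mathbb P(\Omega)\to1$.

On $\Omega$ define
$$\omega=-W_0\,\Phi^\top(\Phi\Phi^\top)^{-1}\varphi(u_0)\in\mathbb R^d,$$
and put $\omega=0$ elsewhere. On $\Omega$ we have
$$W_0\varphi(u_0)+\sum_{j=1}^d\omega_j\varphi(u_j)=0,\qquad \|\omega\|^2\le\frac{8N}d,\qquad \mathbb E_{u_0}\,\omega\omega^\top\preceq\frac8dI_d.\tag{15}$$

Let design B′ be design B with $W_j$ replaced by $W_j+\omega_j$ for $j\ge1$. These weights are positive. The shift $\omega$ does not depend on $W_1,\dots,W_d$, and the square root of their density has a square-integrable derivative on $\mathbb R$. Given the directions and $W_0$, the squared Hellinger distance between the laws of the shifted and unshifted weights is therefore at most $C\|\omega\|^2$. By (13) and (15), the laws of $Y$ under B and B′ are within $o(1)$ in total variation.

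It remains to compare A with B′. Put $W=\sum_{j\ge1}W_j\ge d$. The first coordinate of (15) shows that, on $\Omega$, the two designs have the same total weight. Given all directions and weights, their series are independent with $P$-densities
$$f=W^{-1}\sum_{j\ge1}W_jL_{u_j}\qquad\text{and}\qquad f'=f+\Xi.$$
The low harmonics cancel by (15), so
$$\Xi=W^{-1}\Big(W_0G_{u_0}+\sum_{j\ge1}\omega_jG_{u_j}\Big).$$
We claim that
$$\mathbb E\big(1_\Omega|\Xi|^{1+s}\big)\le C\Theta/d.\tag{16}$$
If $K=0$, then $\omega_j=-W_0/d$, and (16) follows from Minkowski's inequality. Otherwise $s=1$, and (15) gives
$$\mathbb E_{u_0}\Big(\sum_j\omega_jG_{u_j}\Big)^2\le\frac8d\sum_jG_{u_j}^2$$
at each $y$. This also proves (16).

On $\{f\ge1/2\}$,
$$(\sqrt{f'}-\sqrt f)^2\le\min(|\Xi|,2\Xi^2)\le2|\Xi|^{1+s}.$$
On $\{f<1/2\}$, regard $\sqrt f$ and $\sqrt{f'}$ as Euclidean norms of vectors indexed by the clusters. The triangle inequality and $W_j\ge1$ give
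$$(\sqrt{f'}-\sqrt f)^2\le W^{-1}\Big(W_0L_{u_0}+\sum_{j\ge1}\omega_j^2L_{u_j}\Big).$$
The event $\Omega\cap\{f<1/2\}$ does not involve $u_0$. On this event, (15) shows that the average of the right side over $u_0$ is at most $2/d+8f/d\le6/d$.

Combining the two cases with (13), (14) and (16), we obtain
$$p\,\mathbb E\big\{1_\Omega(\sqrt{f'}-\sqrt f)^2\big\}\le Cm\big(\Theta+e^{-cd/N}\big)\to0.$$
Squared Hellinger distance is subadditive over independent observations. Averaging over the directions and weights shows that the laws of $Y$ under A and B′ are within $o(1)$ in total variation. ∎

### S.7 Proof of Proposition 1

By (6) or Lemma 3(a), there are small $s,c>0$ with $\mathbb EL^s\le d^{s(1-2c)}$. Consider any rule which classifies one series given the factors. It is correct while $L\le d^{1-c}$ with probability at most $d^{-c}$, because its $d$ decision regions have total $P$-measure one. Its success probability is thus at most
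$$d^{-c}+\mathbb P(L>d^{1-c})\le d^{-c}+d^{-cs}\to0.$$

Given the factors and $Y$, the labels are independent. By the bound above, the sum over the series of the largest posterior label probability is $o_p(p)$. Fix $t>0$, and suppose that this sum is at most $tp$. For a fixed permutation of the labels, Hoeffding's inequality bounds the conditional probability of more than $2tp$ correct labels by $e^{-2t^2p}$. A union bound over the $d!$ permutations completes the proof, since $d\log d=o(p)$. ∎
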